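# Round Complexity of Zeroth-Order Local Updates for Non-Convex Federated Learning under Arbitrary Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedZO algorithm saves communication by letting each device take many zeroth-order steps before the local models are averaged. Its guarantees, like those of FedAvg, deteriorate when the local models drift apart. This paper shows that on non-convex problems no rule for choosing the learning rate of each round can remove this loss. In high dimension, we determine the worst-case number of rounds of optimally tuned FedZO and FedAvg, up to one logarithmic factor, as a function of the dimension, the numbers of devices and local steps, the mini-batch sizes, the noise, and the heterogeneity. The learning rates may be unbounded and may depend on the whole history. The drift lower bound also covers server momentum, line search, adaptive weighting, and device selection. If the updates of each round receive total weight at most $\beta$, then $\widetilde\Omega(\epsilon^{-3}/\beta)$ rounds are needed to reach an $\epsilon$-stationary point on heterogeneous data, and this dependence on $\beta$ is tight. As a consequence, the largest number of local steps that preserves the linear speedup of FedZO with $N$ devices and $T$ rounds is $\widetilde\Theta(dT^{1/3}/N)$.

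## I. Introduction

Federated learning trains one model on data held by many devices. Since communication is expensive, FedAvg [2] has every device take $H$ stochastic gradient steps between two aggregations. In black-box attacks and hyperparameter tuning, only function values are available. For such tasks, Fang *et al.* [1] proposed FedZO, which replaces each stochastic gradient by a finite-difference estimate.

The central question about these algorithms is how much communication the local steps can save. For $N$ devices, dimension $d$, and $T$ rounds, the analysis in [1] allows $H$ up to order $(dT)^{1/3}/N$. The corresponding value for FedAvg is $T^{1/3}/N$ [3]. Both are sufficient conditions, derived for a small constant learning rate.

They could therefore reflect a limitation of constant learning rates alone. A large rate moves quickly but biases the point at which the iterates settle. One may hope to make most of the progress with large rates and remove the bias afterwards with a few small ones. An adaptive server could also reweight the updates or add momentum. We show that none of these measures helps in the worst case, except by increasing the total weight given to the updates.

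### A. Main Contributions

- We prove a lower bound for client drift on smooth non-convex problems (Theorem 2). It allows adaptive, device-dependent learning rates and any adaptive linear combination of past updates with bounded total weight per round. It covers both zeroth-order and first-order local steps.
- We add a lower bound for the variance term (Theorem 3) and an upper bound for a constant learning rate (Theorem 1). These results determine the round complexity of optimally tuned FedZO and FedAvg up to a factor $\log(eH)$ in one term (Corollary 1).
- We identify the largest number of local steps compatible with linear speedup (Corollary 2). For FedZO it grows linearly in $d$. We also show that the two mini-batch sizes of FedZO are not interchangeable, which corrects [1, Theorem 1].

**Table I.** Summary for plain averaging, unit mini-batch sizes, $N\lesssim1/\epsilon$, and fixed positive problem constants. The lower bounds are for large $d$.

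| Algorithm | Rounds under the best adaptive tuning (this paper) | Largest $H$ (this paper) | Earlier sufficient $H$ |
|---|---|---|---|
| FedZO | $\widetilde\Theta\big(\frac{d}{NH\epsilon^4}+\frac{\sqrt{d/H}}{\epsilon^3}+\frac1{\epsilon^3}\big)$ | $\widetilde\Theta(dT^{1/3}/N)$ | $\min\{(dT)^{1/3},T\}/N$ [1] |
| FedAvg | $\widetilde\Theta\big(\frac{1}{NH\epsilon^4}+\frac{1}{\sqrt H\epsilon^3}+\frac1{\epsilon^3}\big)$ | $\widetilde\Theta(T^{1/3}/N)$ | $T^{1/3}/N$ [3] |

### B. Related Works

Non-convex upper bounds for FedAvg appear in [3]–[5], and [4] includes a server learning rate. Our Theorem 1 follows these analyses, with the variance of the zeroth-order estimator inserted. The main novelty of this paper is in the lower bounds.

Lower bounds specific to local SGD were developed for convex objectives and a fixed learning rate [6]–[8]. For strongly convex objectives, a drift lower bound that allows varying rates was given in [4]. Drori and Shamir [9] proved algorithm-specific lower bounds for serial SGD on non-convex functions. We are not aware of an earlier matching non-convex bound for FedAvg or FedZO under general learning rates.

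Oracle lower bounds are known for gradients [10], [11], for distributed gradients [12], and for function values [13], [14]. Such bounds cannot establish the drift terms, because mini-batch methods use the same oracle and do not incur them.

Our hard function borrows from this literature. The chain of hidden directions, the bounded input map, and the coupling with truncated functions follow [10], [11]. A clock coordinate is also used in [13], [15], and separate chain and workspace variables are used in [14]. The new step is an analysis of the local dynamics. It shows that each link of the chain takes many rounds to cross, whatever the learning rate.

### C. Organization

Section II describes the problem and the algorithms. Section III gives the upper bound, Section IV gives the lower bounds and their consequences, and Section V concludes. The Appendix contains the proofs of the theorems.

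**Notation:** Norms are Euclidean, $P_U$ is the orthogonal projection onto a subspace $U$, and $c,C$ are positive absolute constants whose values may change between occurrences.

## II. Federated Zeroth-Order Optimization

### A. Problem Formulation

A server and $N\ge2$ devices minimize
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)],\qquad x\in\mathbb R^d,$$
starting from $x^0=0$. A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$.

### B. Preliminaries on the Stochastic Gradient Estimator

At each local step, device $i$ draws $b_1$ fresh samples. Let $\bar F$ be the average of their losses. The device also draws $b_2$ independent uniform unit vectors $v_j$ and computes the estimator of [1],
$$e=\frac d{b_2}\sum_{j=1}^{b_2}\frac{\bar F(x+\mu v_j)-\bar F(x)}{\mu}\,v_j. \tag{1}$$
For any function $F$, let $F^\mu(x)$ be its average over the ball of radius $\mu$ around $x$. Given the samples, the mean of $e$ is $\nabla\bar F^\mu(x)$ [16]. Hence $\mathbb Ee=\nabla f_i^\mu(x)$.

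We include FedAvg as the case $b_2=\infty$, in which $e=\nabla\bar F(x)$, $\mu=0$, and $d/b_2=0$.

### C. FedZO and Local-Update Methods

In round $t$, device $i$ starts from the global model $x^t$ and performs
$$x_{k+1}=x_k-\eta e_k,\qquad k=0,\dots,H-1, \tag{2}$$
where $e_k$ is the estimator (1) at $x_k$. It uploads $\Delta_i^t=x_H-x^t$. Throughout, $\mu\le4\epsilon/(L\sqrt d)$, where $L$ is the smoothness constant. This includes every $\mu$ for which the bound of [1, Theorem 1] can be at most $\epsilon^2$.

We call a choice *adaptive* if it is an arbitrary, possibly randomized, function of everything that the devices have drawn or observed so far.

**Definition 1.** *Adaptively tuned FedZO* chooses $\eta_t>0$, $\mu_t$, and a server rate $\beta_t\ge0$ adaptively before round $t$, and sets
$$x^{t+1}=x^t+\frac{\beta_t}N\sum_i\Delta_i^t .$$

The algorithm of [1] with full participation has constant $\eta_t,\mu_t$ and $\beta_t=1$.

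**Definition 2.** A *local-update method with gain* $\beta\ge1$ chooses $\eta>0$ and $\mu$ adaptively for each device before each round. After round $t$, it adaptively chooses real coefficients and sets
$$x^{t+1}=\sum_{l\le t}\sum_{i=1}^Nc_{t,l,i}\,\Delta_i^l,\qquad\text{where}\quad\sum_{i=1}^N|c_{t,l,i}|\le\beta\quad\text{for every }l\le t.$$

This class contains Definition 1 whenever $\beta_t\le\beta$. Device selection, weighted averaging, and rejecting a round have gain one. Heavy-ball or Nesterov momentum with coefficient $\theta$ and server rate $\rho$ has gain at most $\max\{1,\rho/(1-\theta)\}$.

## III. Convergence Analysis for FedZO

**Assumption 1.** $f(0)-\inf f\le\Delta_0$.

**Assumption 2.** Every sample loss $F_i(\cdot,\xi_i)$ has an $L$-Lipschitz gradient.

**Assumption 3.** $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma_g^2$ for all $x$ and $i$.

**Assumption 4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_h$ for all $x$ and $i$.

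These imply the assumptions of [1] for every admissible value of its constants $c_g,c_h$, so our lower bounds also apply there. Define
$$K=\frac{L\Delta_0}{\epsilon^2},\qquad\nu_g=\frac{\sigma_g}\epsilon,\qquad\nu_h=\frac{\sigma_h}\epsilon,$$
$$S^2=\frac{\nu_g^2}{b_1}+\frac d{b_2}\Big(1+\nu_h^2+\frac{\nu_g^2}{b_1}\Big),\qquad V=\frac{S^2}{NH}.$$
Here $K$ is the order of the iteration count of gradient descent. The quantities $S^2$ and $V$ are the variances of one local step and of one averaged round, in units of $\epsilon^2$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $K\ge1$ and $\beta\ge1$. Put $A^2=1+\nu_h^2+S^2/H$ and*
$$\gamma=\frac1L\min\Big\{\frac\beta{40A},\ \frac1{432(1+V)}\Big\}.$$
*Run FedZO with $\beta_t=\beta$, $\eta_t=\gamma/(\beta H)$, and $\mu_t\le\epsilon/(10L\sqrt d)$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le2\epsilon^2/11$ for*
$$T=\Big\lceil\frac{24K}{L\gamma}\Big\rceil\le CK\Big(1+\frac{\nu_h+S/\sqrt H}\beta+V\Big).$$

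*Proof.* See Appendix A. ∎

We call $(\nu_h+S/\sqrt H)/\beta$ the drift term and $V$ the variance term.

## IV. Lower Bounds for Arbitrary Learning Rates

Throughout this section, $C_0$ is a sufficiently large absolute constant, and we assume
$$\min\Big\{K,\ S,\ \nu_h^2+\frac{\nu_g^2}{b_1}\Big\}\ge C_0,\qquad\max\{N,K\}\le d^{1/10},\qquad\max\{H,\nu_g,\nu_h\}\le d^{10}, \tag{3}$$
together with $b_2\le d^{10}$ or $b_2=\infty$. Thus the target accuracy is below the noise level and the dimension is large. We have not optimized the exponents.

### A. Client Drift

**Theorem 2.** *Let $D$ be any number satisfying*
$$C_0\beta\le D\le\min\Big\{\frac{\nu_h}{\log(eH)}+\frac S{\sqrt H},\ \ \frac{S^2H}N,\ \ d^{1/10}\Big\}.$$
*For every local-update method with gain $\beta$, there is an instance satisfying Assumptions 1–4 on which, with probability at least $9/10$,*
$$\|\nabla f(x^t)\|>\epsilon\qquad\text{for all }t\le cKD/\beta.$$

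*Proof.* See Appendices B and C. ∎

The hard function has order $K$ stages. In half of them, the useful part of the gradient decays as the inverse of the distance from the origin of a block of coordinates. A small learning rate moves the model only slightly. A large one carries the device away from that origin, through heterogeneity or noise, and the useful gradient fades. In both cases the useful displacement in one round is $O(1/D)$.

### B. Estimator Variance

**Theorem 3.** *Suppose $V\ge C_0$ and $NHb_2\ge\log^2d$. For every adaptively tuned FedZO, with no bound on $\beta_t$, there is an instance satisfying Assumptions 1–4 on which, with probability at least $9/10$,*
$$\|\nabla f(x^t)\|>\epsilon\qquad\text{for all }t\le cKV.$$

*Proof.* See Appendices B and D. ∎

**Remark 1.** The bound in [1, Theorem 1] depends on the mini-batch sizes only through $b_1b_2$. Its proof treats the $b_1b_2$ terms of the estimator as independent, but terms sharing a sample or a direction are dependent. The statement itself fails for general mini-batch sizes.

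To see this, take $\sigma_g=0$, $b_1=d$, $b_2=1$, and $H=\lceil\log^2d\rceil$, with $N$ fixed and $K,\nu_h$ fixed and large. That theorem then predicts a number of rounds polylogarithmic in $d$, whereas Theorem 3 requires $\Omega(d/\log^2d)$. This issue does not arise when $b_1=b_2=1$.

### C. Round Complexity and the Largest Number of Local Updates

Let $T^*_\beta$ be the least $T$ for which some adaptively tuned FedZO with $\beta_t\le\beta$ has the following property. On every instance, with probability at least $1/2$, one of $x^0,\dots,x^T$ is $\epsilon$-stationary.

**Corollary 1.** *In addition to (3), suppose that $\nu_h\le d^{1/10}$, $NHb_2\ge\log^2d$, and $S^2H\ge N\max\{N,\nu_h\}$. Then*
$$cK\Big[\frac{\nu_h}{\beta\log(eH)}+\frac S{\beta\sqrt H}+\frac{S^2}{NH}\Big]\ \le\ T^*_\beta\ \le\ CK\Big[\frac{\nu_h}\beta+\frac S{\beta\sqrt H}+\frac{S^2}{NH}\Big], \tag{4}$$
*provided that the bracket on the left is at least $3C_0$.*

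*Proof.* The upper bound follows from Theorem 1 and Markov's inequality.

For the lower bound, put $D=\max\{\nu_h/\log(eH),S/\sqrt H\}$. The left bracket is at most $3\max\{D/\beta,V\}$. If $V\ge D/\beta$, apply Theorem 3. Otherwise $D>V$. Then either $D\le\nu_h$, or $D=S/\sqrt H$ and $D>D^2/N$. Hence $D\le\max\{N,\nu_h\}$, and Theorem 2 applies. ∎

The condition on $S^2H$ is automatic if $b_2\le\sqrt d$. For FedAvg with fixed $\sigma_g>0$, $\sigma_h$, $b_1$, and $N$, it holds for all small $\epsilon$.

Linear speedup means that $T_1^*=O(KV)$, so that the total number $NHT$ of local steps is $O(KS^2)$.

**Corollary 2.** *Under the conditions of Corollary 1 with $\beta=1$, let*
$$H^*=\frac{S^2}{N(N+\nu_h)}.$$
*Linear speedup holds if $H\le H^*$. Conversely, it implies $H=O(H^*\log(eH))$ and $T_1^*=\Omega\big(K(N+\nu_h/\log(eH))\big)$.*

*Proof.* Note that $S/\sqrt H=\sqrt{NV}$. If $H\le H^*$, then $V\ge N+\nu_h$, so $V$ dominates the right side of (4). Conversely, $T_1^*=O(KV)$ and (4) give $\sqrt{NV}+\nu_h/\log(eH)=O(V)$. Thus $V=\Omega(N+\nu_h/\log(eH))$, which gives both claims. ∎

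**Remark 2.** For $b_1=b_2=1$,
$$H^*\asymp\frac{d(\sigma_g^2+\sigma_h^2)}{N\epsilon(N\epsilon+\sigma_h)}.$$
For fixed positive problem constants and $N\lesssim1/\epsilon$, this gives $T\asymp\epsilon^{-3}$ and $H^*\asymp dT^{1/3}/N$. For FedAvg the factor $d$ is absent. At their respective thresholds, the two algorithms use the same order of rounds, so the price of having only function values is paid entirely in local computation.

## V. Conclusion

We determined the non-convex round complexity of FedZO and FedAvg under arbitrary adaptive tuning, in high dimension and up to one logarithm. A constant learning rate is already optimal to this accuracy. A linear server optimizer can reduce the cost of client drift only in proportion to its gain.

The lower bounds concern the local iteration (2), with independent directions and a learning rate that is constant within each round. They do not cover control variates, shared directions, or coordinate-wise rescaling. Small dimensions and the logarithmic gap in (4) remain open.

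## Appendix

We first prove Theorem 1. We then construct the hard instance and state four lemmas, from which Theorems 2 and 3 follow. The lemmas are proved in Appendix E.

### A. Proof of Theorem 1

By smoothness, each difference quotient in (1) is within $L\mu/2$ of $\langle\nabla\bar F(x),v_j\rangle$. Conditioning first on the samples gives
$$\mathbb E\|e-\nabla f_i^\mu(x)\|^2\le\frac{\sigma_g^2}{b_1}+\frac{2d\,\mathbb E\|\nabla\bar F(x)\|^2+d^2L^2\mu^2/2}{b_2}\le4S^2\big(\epsilon^2+\|\nabla f(x)\|^2\big),$$
where we used $\mathbb E\|\nabla\bar F\|^2\le2\|\nabla f\|^2+2\sigma_h^2+\sigma_g^2/b_1$.

Condition on $x^t$. Write $G^2=\epsilon^2+\|\nabla f(x^t)\|^2$ and $\rho^2=\max_{i,k}\mathbb E\|x_{i,k}-x^t\|^2$, which is finite. The noise of each local step has second moment at most $8S^2(G^2+L^2\rho^2)$. Since $\|\nabla f_i^\mu-\nabla f_i\|\le L\mu$, we also have
$$\mathbb E\|\nabla f_i^\mu(x_{i,k})\|^2\le4\big((1+\nu_h^2)G^2+L^2\rho^2\big).$$
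Summing (2) and using the orthogonality of martingale differences, we obtain
$$\rho^2\le16\eta^2H^2A^2(G^2+L^2\rho^2).$$
As $L\eta HA\le1/40$, it follows that $L^2\rho^2\le G^2/99$.

Write $x^{t+1}=x^t-\gamma(\bar g+\bar n)$, where $\bar g$ is the average of the $NH$ vectors $\nabla f_i^\mu(x_{i,k})$. Then $\mathbb E\bar n=0$, $\mathbb E\|\bar n\|^2\le9VG^2$, and
$$\mathbb E\|\bar g-\nabla f(x^t)\|^2\le2L^2\rho^2+2L^2\mu^2\le G^2/24.$$
In particular, $\mathbb E\|\bar g\|^2\le3G^2$. Smoothness and the choice of $\gamma$ now give
$$\mathbb Ef(x^{t+1})-f(x^t)\le-\frac\gamma2\|\nabla f(x^t)\|^2+\frac{\gamma G^2}{48}+9L\gamma^2(1+V)G^2\le-\frac\gamma{24}\big(11\|\nabla f(x^t)\|^2-\epsilon^2\big).$$
Summing over $t<T$ proves the theorem. ∎

### B. The Hard Instance

**Coordinates.** Let $J\le K$ be an even integer, fixed below, and let $m=\lfloor d/4\rfloor$. We split $x$ into

- a scalar clock $\tau$;
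- two *working blocks* of dimension $m+1$;
- $J/2$ *memory blocks* of dimension $\lfloor d/(2J)\rfloor$;
- the remaining coordinates, on which $f$ does not depend.

Each even $n\in\{1,\dots,J\}$ has its own memory block. The odd indices use the two working blocks alternately. Let $x[n]$ be the block of index $n$. We write a working block as $z=(h,Z)\in\mathbb R\times\mathbb R^m$.

Draw independent uniform unit vectors $u_1,\dots,u_J$, the *hidden directions*. For even $n$, $u_n$ lies in its memory block. For odd $n$, it lies in the $Z$-part of its working block. Define
$$q(z)=\sqrt{1+\|z\|^2},\qquad\phi(z)=z/q(z),\qquad y_n=\langle u_n,\phi(x[n])\rangle,\qquad y_0=1.$$

**Objective.** Let $\chi$ equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\chi'(t)=\cos^2(\pi t/2)$ in between. Put
$$g(y)=\chi(16y-3),\qquad a(y)=\chi(8y-3),\qquad\omega(t)=\chi(2t+1)-\chi(2t-3).$$
The function $g$ rises from $0$ to $1$ on $[1/8,1/4]$, and $a$ does so on $[1/4,1/2]$. The window $\omega$ equals $1$ on $[0,1]$, vanishes outside $(-1,2)$, and satisfies $|\omega'|\le2$. Let
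$$E_n=\begin{cases}-1,&n\le0,\\1-2a(y_n),&1\le n\le J,\ n\text{ odd},\\1-4a(y_n)+2a(y_{n-1}),&1\le n\le J,\ n\text{ even},\\1,&n>J.\end{cases}$$
With $\Psi(y,y')=g(y)(1+y')+g(y')(1+y)\in[0,4]$, define
$$f(x)=17\sum_{n\in\mathbb Z}\big(\chi(\tau-n)-\mathbf 1_{n\le0}\big)E_n-\sum_{n=0}^{J-1}\omega(\tau-n)\Psi(y_n,y_{n+1})+\frac1{10}\sum_{\text{blocks }z}q(z). \tag{5}$$
The first sum is locally finite. Put $\epsilon_0=1/200$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that the following hold for all hidden directions.*

1. *$f$ is $C_1$-smooth, $f(0)-\inf f\le C_1J$, and $\|\nabla f\|\le C_1\sqrt J$.*
2. *If $\|\nabla f(x)\|\le\epsilon_0$, then $y_J>1/4$.*
3. *For a working block $z$ and $\mu\le1$, we have $\nabla_zf^\mu(x)=(z/10+\psi)/q(z)$ for some vector $\psi=\psi(x)$ with $\|\psi\|\le C$.*

**Devices.** Choose $\pi_1,\dots,\pi_N$ with sum zero and $1/2\le|\pi_i|\le1$. For example, use pairs $(1,-1)$ and, if $N$ is odd, one triple $(1,-\frac12,-\frac12)$. Let $h,h'$ be the first coordinates of the two working blocks. With $\zeta=\epsilon_0\nu_h$ and $\sigma=\epsilon_0\nu_g$, set
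$$f_i(x)=f(x)+\zeta\pi_i\frac{h+h'}{\sqrt2},\qquad F_i(x,\xi)=f_i(x)+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma^2I/d).$$

**Scaling.** The actual losses are $(\epsilon/\epsilon_0)\,\ell\,F_i(x/\ell,\xi)$, where $\ell=C_1\epsilon/(\epsilon_0L)$. Let $J$ be the largest even integer not exceeding $K\epsilon_0^2/C_1^2$. Then Assumptions 1–4 hold and $J\asymp K$.

This scaling changes the learning rates but not the gain. We may therefore work with the unscaled functions, the tolerance $\epsilon_0$, and $\mu\le1/(50C_1\sqrt d)$.

**Conventions.** Put
$$\nu^2=\zeta^2+\frac{\sigma^2}{b_1},\quad s^2=\frac{\sigma^2}{b_1}+\frac{d\nu^2}{b_2}\asymp S^2,\quad\Lambda=\log^2d,\quad\delta=d^{-1/3},\quad k_0=\max\Big\{1,\Big\lceil\frac\Lambda{b_2}\Big\rceil\Big\}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $d^Ce^{-c\Lambda}$. By (3), $d$ is large, and we only intersect polynomially many such events. The constants $c,C$ do not depend on $C_0$, which is chosen last.

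Local steps are ordered by round, then by device, then by step. When an odd index $n$ is fixed, we write $u=u_n$, let $\Pi$ be the projection onto the $Z$-part of its block, and put $Z^t=\Pi x^t$. Lemmas 2 and 3 hold for fixed hidden directions, conditionally on any past.

The next lemma says that the accumulated noise is large in norm but small in any fixed direction.

**Lemma 2.** *Consider polynomially many consecutive local steps, where step $l$ is taken by device $i_l$ at $x_l$. Give it a weight $\alpha_l\ge0$ determined before that step. Put*
$$M_j=-\sum_{l<j}\alpha_l\big(e_l-\nabla f_{i_l}^\mu(x_l)\big),\qquad r_j^2=s^2\sum_{l<j}\alpha_l^2.$$
*For any fixed unit vector $w$, w.o.p. the following hold for all $j$.*

1. *$|\langle w,M_j\rangle|\le\delta r_j$.*
2. *If the first $j$ steps split into intervals of constant weight, each of length at least $k_0$, then $\|\Pi M_j\|\ge cr_j$ and $\max_{l\le j}\|\Pi M_l\|\le2\|\Pi M_j\|$.*

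The following lemma is the main estimate. Its bounds do not depend on $\eta$.

**Lemma 3.** *Let $\sqrt{C_0}\le D\le\nu_h/\log(eH)+S/\sqrt H$, and fix a nonzero subspace $W\subseteq\mathbb R^m$. Let a device run (2) from any point with any $\eta>0$, and put $Z_k=\Pi x_k$. Then w.o.p., for every $1\le k\le H$, there is a decomposition*
$$Z_k=(1-\theta)Z_0+p+X$$
*with*
$$0\le\theta\le\frac CD,\qquad\|p\|\le\frac CD,\qquad\|P_WX\|\le C\Big(\delta\sqrt{\dim W}+\frac1{s\sqrt k}\Big)\|X\|.$$

We use it together with an elementary fact. If $\|P_{U+\mathbb Ru}X\|\le\varepsilon\|X\|$ with $\varepsilon\le1/2$, then
$$\|P_{U+\mathbb RX}\,u\|^2\le\|P_Uu\|^2+2\varepsilon^2. \tag{6}$$
Indeed, for $X\ne0$ the increase equals $\langle(I-P_U)u,X\rangle^2/\|(I-P_U)X\|^2$, which is at most $\varepsilon^2/(1-\varepsilon^2)$.

Call round $t$ *safe for $n$* if $Z^t$ is within distance $1/100$ of a vector $Z'$ with $|\langle u,Z'\rangle|\le\|Z'\|/100$.

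**Lemma 4.** *Suppose Lemma 3 applies for some $D$. Let $T_0\ge1$ be an integer such that $T=(J/2-1)T_0$ is polynomial in $d$. For each odd $n$ and each $t_0<T$, let $U_0\subseteq\mathbb R^m$ be a subspace of dimension at most $d^{3/10}$, computed from $x^{t_0}$ and the earlier uploads.*

*Suppose that, for all fixed hidden directions, the following implication holds w.o.p.: if $\|P_{U_0}u\|^2\le d^{-1/3}$, then every round $t<T$ in $[t_0,t_0+T_0)$ is safe for $n$.*

*Then for some fixed hidden directions, with probability at least $9/10$, we have $\|\nabla f(x^t)\|>\epsilon_0$ for all $t<T$.*

### C. Proof of Theorem 2

Let $T_0=\lfloor c_1D/\beta\rfloor\ge1$ for a small absolute constant $c_1$. We verify the hypothesis of Lemma 4 with
$$U_0=\operatorname{span}\{\Pi\Delta_i^l:\ l<t_0,\ i\le N\}.$$
Assume $\|P_{U_0}u\|^2\le d^{-1/3}$, and start with $U=U_0$. Process the devices in rounds $t_0,\dots,\min\{t_0+T_0,T\}-1$ one at a time. For each, apply Lemma 3 with $W=U+\mathbb Ru$ and $k=H$, and then add the resulting vector $X$ to $U$.

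At all times, $\dim U\le NT\le NKD\le d^{3/10}$. We have $NT_0\le d^{1/5}$ and $NT_0\le c_1S^2H$. Hence (6) gives
$$\|P_Uu\|^2\le d^{-1/3}+CNT_0\Big(\delta^2d^{3/10}+\frac1{s^2H}\Big)\le Cd^{-1/6}+Cc_1\le10^{-4}.$$

We show by induction that $\operatorname{dist}(Z^t,U)\le1/100$ at the start of each of these rounds. Initially $Z^{t_0}\in U_0$. Suppose the claim holds through round $t$. Every projected upload from a round $l\in[t_0,t]$ has the form $-\theta Z^l+p+X$, so it lies within $C/D$ of the current $U$. Earlier projected uploads lie in $U$. By Definition 2,
$$\operatorname{dist}(Z^{t+1},U)\le C\beta T_0/D\le Cc_1\le1/100.$$

All these rounds are therefore safe, with $Z'=P_UZ^t$. Lemma 4 gives the theorem, since $T\asymp KD/\beta$. ∎

### D. Proof of Theorem 3

Lemma 3 applies with $D=S/\sqrt H=\sqrt{NV}$. Let $T_0=\lfloor c_1V\rfloor\ge1$ and $U_0=\mathbb RZ^{t_0}$, and assume $\|P_{U_0}u\|^2\le d^{-1/3}$.

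Apply Lemma 2 to all local steps from round $t_0$ onward, with weight $\beta_l\eta_l/N$ in round $l$. Each round is an interval of $NH\ge k_0$ steps with constant weight. Put $\gamma_l=\beta_l\eta_lH$. For $t_0\le t<t_0+T_0$, we obtain
$$Z^t=Z^{t_0}+B+\Pi M,\qquad r^2=\frac{s^2}{NH}\sum_{l=t_0}^{t-1}\gamma_l^2,$$
where $B$ collects the conditional means of the steps.

The heterogeneity term has no $Z$-component, so Lemma 1(3) gives $\|\Pi\nabla f_i^\mu\|\le C$. By the Cauchy–Schwarz inequality,
$$\|B\|\le C\sum_l\gamma_l\le C\sqrt{T_0/V}\;r\le C\sqrt{c_1}\;r.$$
By Lemma 2, $\|\Pi M\|\ge cr$, while the components of $\Pi M$ along $u$ and along $Z^{t_0}$ are at most $\delta r$. For small $c_1$, it follows that
$$\|Z^t\|\ge c\big(\|Z^{t_0}\|+r\big),\qquad|\langle u,Z^t\rangle|\le d^{-1/6}\|Z^{t_0}\|+(\delta+C\sqrt{c_1})\,r\le\frac{\|Z^t\|}{100}.$$
Thus round $t$ is safe. Lemma 4 gives the theorem, since $T\asymp KV$. ∎

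### E. Proof of Lemmas

#### 1) Proof of Lemma 1

*Part 1.* We have $\nabla q=\phi$ and $\nabla\phi=(I-\phi\phi^\top)/q$. Each $y_n$ has gradient norm at most $1$ and Hessian norm at most $6$.

For odd $j$, the coefficient of $a(y_j)$ in (5) is $-34(\chi(\tau-j)-\chi(\tau-j-1))$. For even $j$, it is $-68\chi(\tau-j)$. Thus an odd $y_j$ enters $f$ only when $|\tau-j|<2$. In particular, at any point at most one hidden direction enters $f$ in each block.

On a slab $\tau\in[n,n+1]$, the function $f$ is a sum of functions of single blocks, plus a bounded number of other terms. All of these have bounded gradients and Hessians. The Hessian of the first sum is block diagonal. This proves the smoothness and gradient bounds.

The terms with $n\le0$ or $n>J$ in the first sum of (5) are nonnegative. Hence $f\ge-CJ$. Also $f(0)\le CJ$.

*Part 3.* The coefficients above are nonpositive, and $\Psi$ is nondecreasing in both arguments. Therefore $\lambda_j=-\partial f/\partial y_j$ lies in $[0,C]$. The gradient in a block $z$ whose active index is $j$ equals
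$$\nabla_zf=\frac{\phi(z)}{10}-\frac{\lambda_j}{q(z)}\big(I-\phi\phi^\top\big)u_j. \tag{7}$$
If no index is active, the last term is absent. For $\|z'-z\|\le1$, we have $q(z')\ge q(z)/2$ and $\|\phi(z')-\phi(z)\|\le2/q(z)$. Averaging (7) over the ball proves Part 3.

*Part 2.* Suppose $\|\nabla f(x)\|\le\epsilon_0$. We first claim that
$$\lambda_j\ge1\quad\Longrightarrow\quad y_j\ge1/2. \tag{8}$$
Suppose instead that $\lambda_j\ge1$ and $y_j<1/2$, and put $l=\lambda_j/q(z)$.

- If $l\ge0.08$, then $\langle u_j,\nabla_zf\rangle=y_j/10-l(1-y_j^2)\le-0.01$.
- If $l<0.08$, then $q(z)>12.5$ and $\|\phi(z)\|>0.99$. Hence $\|\nabla_zf\|\ge0.099-0.08$.

Both cases contradict $\|\nabla f(x)\|\le\epsilon_0$.

Now let $\tau\in[n,n+1]$. At most two windows have nonzero derivative, so
$$\big|\partial_\tau f-17\big(\chi'(\tau-n)E_n+\chi'(\tau-n-1)E_{n+1}\big)\big|\le16.$$
The two weights $\chi'$ are nonnegative and sum to one. Consequently, $E_n$ and $E_{n+1}$ can be neither both at least $1$ nor both at most $-1$. This rules out $n<0$ and $n>J$.

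For $1\le j\le J$, note that $y_j\le1/4$ implies $E_j\ge1$, and $y_j\ge1/2$ implies $E_j\le-1$. Suppose $0\le n<J$. Then one of $y_n,y_{n+1}$ exceeds $1/4$. Since $\omega(\tau-n)=1$, the other one either is $y_0=1$ or has $\lambda\ge1$, so it is at least $1/2$ by (8). Exchanging their roles shows that both are at least $1/2$. Then $E_n,E_{n+1}\le-1$, which is impossible.

Hence $n=J$. As $E_{J+1}=1$, we must have $E_J<1$, and so $y_J>1/4$. ∎

#### 2) Proof of Lemma 2

We use standard facts from [17, Chapters 2–3]. For a uniform unit vector $v$, the vector $\sqrt d\,v$ has bounded sub-Gaussian norm. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. A centered variable $Y$ of sub-exponential norm at most $\lambda$ satisfies $\mathbb Ee^{tY}\le e^{Ct^2\lambda^2}$ for $|t|\le c/\lambda$.

*Step 1: a scalar inequality.* Let $Y_l$ be polynomially many scalar martingale differences, whose conditional sub-exponential norms are bounded by predictable numbers $\lambda_l$. Put $\varrho_j^2=\sum_{l\le j}\lambda_l^2$. Then w.o.p.
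$$\Big|\sum_{l\le j}Y_l\Big|\le\Lambda\varrho_j\qquad\text{for all }j. \tag{9}$$
To prove this, fix $j_1\le j_2$ and condition on the past before $j_1$, so that $\varrho_{j_1}$ is known. The exponential moment bound with $|t|=c/(2\varrho_{j_1})$ shows that w.o.p.
$$\Big|\sum_{l=j_1}^{j_2}Y_l\,\mathbf 1\{\varrho_l\le2\varrho_{j_1}\}\Big|\le\Lambda\varrho_{j_1}/2.$$
The case $\varrho_{j_1}=0$ is trivial. Take a union bound over $j_1,j_2$. Then split $\{1,\dots,j\}$ greedily, starting a new interval whenever $\varrho$ exceeds twice its value at the previous start. The starting values sum to at most $2\varrho_j$, which proves (9).

*Step 2: the increments.* Let $\bar\xi$ be the average of the samples in a local step at $x$. The noise of that step is a sum of martingale differences $Y$ of two types:

- the vector $\bar\xi$, with scale $\lambda=\sigma/\sqrt{b_1}$;
- for each direction $v$, the vector $\big(d\vartheta(v)v-\nabla\bar F^\mu(x)\big)/b_2$, with scale $\lambda=\sqrt d\,\nu/b_2$.

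Here $\vartheta(v)$ is the difference quotient in (1). The second type is absent if $b_2=\infty$. The squared scales of one step sum to $s^2$.

By Gaussian concentration, w.o.p.
$$\frac{\sigma}{4\sqrt{b_1}}\le\|\Pi\bar\xi\|\le\|\bar\xi\|\le\frac{2\sigma}{\sqrt{b_1}},\qquad\|\nabla\bar F(x)\|^2\ge\frac14\Big(\|\nabla f_i(x)\|^2+\frac{\sigma^2}{b_1}\Big).$$
We have $|\partial_hf_i|\ge\zeta/3-C$, and $\nu$ is large. Hence $c\nu\le\|\nabla\bar F(x)\|\le C\sqrt J\,\nu$. These events are determined before the directions are drawn. We stop the process at the first failure, which preserves the martingale property.

By smoothness, $|\vartheta(v)-\langle\nabla\bar F(x),v\rangle|\le1/\sqrt d$. For both types of increment and every unit vector $w$, the conditional sub-exponential norm of $\langle w,Y\rangle$ is therefore at most $\kappa\lambda$, where $\kappa=C\sqrt{J/d}$.

With conditional probability at least $1/2$, a direction satisfies both $|\langle\nabla\bar F,v\rangle|\ge\|\nabla\bar F\|/(2\sqrt d)$ and $\|\Pi v\|\ge1/3$. Its increment then has $\|\Pi Y\|\ge c\lambda$, because the subtracted mean has norm at most $C\sqrt J\,\nu/b_2$.

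When $b_2<\infty$, an interval of at least $k_0$ steps contains at least $\Lambda$ directions. By Azuma's inequality and the lower bound on $\|\Pi\bar\xi\|$, w.o.p. every interval of at least $k_0$ steps satisfies
$$\sum\|\Pi Y\|^2\ge cs^2\times(\text{number of steps}). \tag{10}$$

*Step 3: conclusion.* Multiply each increment and its scale by the weight of its step. By (9), $|\langle w,M_j\rangle|\le\Lambda\kappa r_j\le\delta r_j$, which is Part 1.

Applying the same bound to all coordinate vectors shows that every partial sum up to step $j$ has norm at most $\sqrt d\,\Lambda\kappa r_j$. Let $Q_j$ be the sum of the squared norms of the weighted projected increments. Expand $\|\Pi M_j\|^2$ and apply (9) to the cross terms. Since $J\le d^{1/10}$, we get
$$\big|\,\|\Pi M_j\|^2-Q_j\big|\le2\sqrt d\,\Lambda^2\kappa^2r_j^2\le\delta r_j^2.$$
Under the hypothesis of Part 2, (10) gives $Q_j\ge cr_j^2$. Both $Q_j$ and $r_j$ are nondecreasing, so Part 2 follows. ∎

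#### 3) Proof of Lemma 3

*The first steps.* Let $1\le k<k_0$. Then $Z_k-Z_0$ lies in the span of fewer than $\Lambda$ projected directions. This span is a uniformly random subspace of $\mathbb R^m$. W.o.p. each vector of a fixed orthonormal basis of $W$ has a projection of norm at most $\delta$ onto it. We may thus take $\theta=0$, $p=0$, and $X=Z_k-Z_0$.

*Setup for $k\ge k_0$.* Apply Lemma 2 with constant weight $\eta$, so that $r_k=\eta s\sqrt k$. As test vectors, use an orthonormal basis of $W$, the direction of $Z_0$, and the $h$-axis. Everything below is deterministic on the resulting event.

Write $z_k=(h_k,Z_k)$, $q_k=q(z_k)$, and $\bar M_k=\Pi M_k$. Let
$$\hat h_k=h_0-\eta\sum_{j<k}\partial_hf_i^\mu(x_j),\qquad\text{so that}\qquad|h_k-\hat h_k|\le\delta r_k.$$
We define a set $\mathcal E$ of exceptional steps according to two cases.

- **Case 1: $S/\sqrt H\ge D/2$.** Let $\mathcal E=\{0,\dots,k_0-1\}$.
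- **Case 2: otherwise.** Then $\nu_h\ge D\log(eH)/2$ is large. By Lemma 1(3), the sequence $\hat h_j$ is monotone, with increments of magnitude at least $\eta\zeta/4$. Let $\mathcal E$ consist of $0,\dots,k_0-1$ and the at most two indices with $|\hat h_j|<\eta\zeta/4$.

Put $\theta_j=\eta/(10q_j)$ for $j\notin\mathcal E$ and $\theta_j=0$ for $j\in\mathcal E$. Let $\Theta_k=\sum_{j<k}\theta_j$. By Lemma 1(3),
$$Z_{j+1}=(1-\theta_j)Z_j+p_j+p_j'+\bar M_{j+1}-\bar M_j,\qquad\|p_j\|\le C\theta_j,\quad\|p_j'\|\le C\eta\mathbf 1_{j\in\mathcal E}.$$

*The decomposition.* Suppose $\Theta_k\le c_2$, where $c_2$ is a small absolute constant. Let $A_j=\prod_{j\le l<k}(1-\theta_l)$. These numbers increase to $A_k=1$, and $1-A_0\le\Theta_k$. Unrolling the recursion and summing by parts gives
$$Z_k=A_0Z_0+p+X,\qquad X=\bar M_k-\sum_{j=1}^{k-1}(A_{j+1}-A_j)\bar M_j+p', \tag{11}$$
where $\|p\|\le C\Theta_k\le1$ and $\|p'\|\le C\eta k_0$.

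If $k_0>1$, then $b_2<\Lambda$ and $s^2\ge d/\Lambda$. In all cases, therefore,
$$\|p'\|\le C\Big(\delta+\frac1{s\sqrt k}\Big)r_k.$$
By Lemma 2(2), and since $s$ is large,
$$\|X-\bar M_k\|\le2\Theta_k\|\bar M_k\|+\|p'\|\le\|\bar M_k\|/4.$$
Hence $\|X\|\ge cr_k$. By Lemma 2(1),
$$\|P_WX\|\le2\delta\sqrt{\dim W}\,r_k+\|p'\|.$$
Thus (11) has the required form, with $\theta=1-A_0$, once we show that $\Theta_k\le C/D$.

*Bounding $\Theta_k$.* We use induction on $k$, starting from $\Theta_{k_0}=0$. Suppose $\Theta_k\le c_2$. The component of $\bar M_k$ along $Z_0$ is at most $\delta r_k$, so $\|A_0Z_0+\bar M_k\|\ge0.9\|\bar M_k\|$. By (11),
$$2q_k\ge\|Z_k\|+\|p\|\ge0.65\|\bar M_k\|\ge cr_k.$$
The same argument applies at every $j\in[k_0,k]$. In Case 1, this gives
$$\Theta_{k+1}\le\sum_{j=1}^H\frac C{s\sqrt j}\le\frac{C\sqrt H}s\le\frac CD.$$
In Case 2, it gives $|\hat h_j|\le q_j+\delta r_j\le Cq_j$. The nonexceptional values $\hat h_j$ are at least $\eta\zeta/4$ apart and at least that far from zero. Hence
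$$\Theta_{k+1}\le\frac C\zeta\sum_{j=1}^H\frac1j\le\frac{C\log(eH)}\zeta\le\frac CD.$$
Since $C/D\le c_2$, the induction closes. ∎

#### 4) Proof of Lemma 4

*A safe round does not reach the threshold.* Let round $t$ be safe for $n$, with vector $Z'$. Apply Lemma 3 to each device with $W=\mathbb RZ'+\mathbb Ru$. Each projected local iterate $Z_k$ lies within $1/100+C/D\le1/50$ of the subspace $U'=\mathbb RZ'+\mathbb RX$, where we take $X=0$ for $k=0$. By (6), and since $s$ is large, $\|P_{U'}u\|\le1/50$. Therefore
$$\langle u,Z_k\rangle\le(1+\|Z_k\|)/50,$$
and $y_n\le1/25$ at every local iterate. A perturbation of length $\mu\le1/50$ changes $y_n$ by at most $\mu$. So w.o.p. every point evaluated in this round has $y_n<1/8$.

*The hidden directions are found in order.* Now let the hidden directions be random. Consider the first point evaluated in rounds $0,\dots,T-1$ that satisfies $\max_{j\ge n}y_j>1/8$. Let $t_n$ be its round, with $t_n=\infty$ if there is no such point. The sequence $t_n$ is nondecreasing.

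Let $f^{(n)}$ be obtained from (5) by replacing $g(y_j)$ and $a(y_j)$ by zero for all $j\ge n$. It depends only on $u_1,\dots,u_n$. Its value and gradient agree with those of $f$ wherever $y_j\le1/8$ for all $j\ge n$.

Run the method on $f$ and on $f^{(n)}$, with the same linear terms and the same randomness. The two runs evaluate the same points up to and including the point that defines $t_n$. The run on $f^{(n)}$ is independent of $u_{n+1},\dots,u_J$.

A uniform unit vector $u$ in $\mathbb R^{m'}$ satisfies $\Pr(|\langle u,w\rangle|>\varepsilon)\le2e^{-cm'\varepsilon^2}$ for $\|w\|\le1$. Apply this to all points evaluated in the truncated runs, and to orthonormal bases of their subspaces $U_0$. We conclude that w.o.p. both of the following hold in the run on $f$.

- If $t_n<\infty$, the point defining $t_n$ has $y_j\le1/8$ for all $j>n$, and hence has $y_n>1/8$.
- If $n\ge3$ is odd and $t_0=t_{n-1}<\infty$, then $\|P_{U_0}u_n\|^2\le\delta^2d^{3/10}\le d^{-1/3}$.

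The second statement uses the run on $f^{(n-1)}$, which agrees with the real run before round $t_{n-1}$.

*Conclusion.* By the hypothesis of the lemma, the $T_0$ rounds starting at $t_{n-1}$ are safe for $n$, as far as they lie within the horizon. Hence $t_n\ge t_{n-1}+T_0$ for every odd $n\ge3$.

There are $J/2-1$ such indices, so $t_J\ge T$, which means $t_J=\infty$. Each $x^t$ is evaluated in round $t$. By Lemma 1(2), w.o.p. no $x^t$ with $t<T$ is $\epsilon_0$-stationary. Averaging over the hidden directions gives a fixed choice for which this holds with probability at least $9/10$. ∎
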